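# Linearly convergent distributed constrained optimization with nearly instance-optimal information storage and exchange

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks how many bits a network must store and exchange to minimize one given objective over a common convex set in $\mathbb R^n$. The local objectives are smooth and strongly convex, with gradients bounded by $G$ on the set, and the graph is fixed, undirected and connected. Algorithms are deterministic, local computation is free, and the cost of an objective is that of its worst splitting among the agents. The cost is shown to be governed by the metric entropy $E$ of the set of $\varepsilon$-optimal points, at a radius of order $\varepsilon/G$. An algorithm with an accelerated linear rate is designed. Without prior knowledge of the objective, it stores and sends $O(E\log(1/\varepsilon))$ bits with one encoder and $O(E+n^2)$ bits with another. Conversely, let the gradient of the objective be bounded by $G/2$, and let the graph have diameter at least three. Then every correct $T$-round algorithm, even one tailored to that objective, must send $\Omega(E)$ bits and store $\Omega(E/T)$ bits. All constants, including those in the radius, depend only on the condition number and the graph. Hence, up to an additive $O(n^2)$, the exchange is optimal for each such objective within a constant factor. The storage is then optimal among linearly convergent algorithms within a factor $\log(1/\varepsilon)$, which is proved unavoidable. On the $\ell_1$ and nuclear-norm balls, a fixed positive ratio of the Lagrange multiplier to $G$ gives linear convergence with storage sublinear in $n$.

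**Keywords** constrained optimization, distributed algorithm, linear convergence, information storage, instance optimality, metric entropy

## 1 Introduction

In distributed optimization, agents minimize the average of their private objectives by talking to their neighbors. When the decision variable is large, the information that each agent keeps and transmits can matter as much as the number of iterations. The overview below is limited to work that bears on this cost.

For smooth and strongly convex objectives, gradient tracking gives linear convergence [2], and linear rates are also available with a common constraint or regularizer [3, 4]. Building on implicit gradient tracking [5], Liu et al. [1] treated a common convex constraint with two stored vectors per agent. Their indirect projection method computes a point $u^*$ whose projection is the solution. It leaves open how much information a constrained problem really needs.

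In terms of bits, this question goes back to Tsitsiklis and Luo [6]. Their work and later quantized methods [7–9] show that, for a fixed network and condition number, the worst-case communication on a cube has order $n\log(1/\varepsilon)$. The same order is needed just to store an answer [10]. A related counting bound for statistical estimation uses the metric entropy of the parameter set [11].

Structure can reduce these costs. Communication sublinear in $n$ was obtained for $\ell_1$-bounded learning in [12], at sublinear convergence rates. Identification of sparse solutions was used to shorten messages in [13], and complementarity was used to save storage in centralized semidefinite programming in [14]. Each of these methods exploits one kind of structure. None determines the cost of an arbitrary objective over an arbitrary convex set.

The main contribution of this paper is such a determination for deterministic algorithms, with smooth, strongly convex objectives and bounded gradients. The benchmark is an algorithm that may be designed for the global objective, but must stay correct on all others and does not know how the objective is split. This parallels order-oblivious instance optimality in computational geometry [15]. The results are as follows, with constants depending on the condition number and the graph.

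(1) An algorithm is designed that converges linearly and adapts its storage and messages to the entropy of the unknown set of $\varepsilon$-optimal points (Theorem 1). One of its two bounds has no dependence on $n$.

(2) The same entropy is a lower bound for every objective whose gradient is at most half the allowed bound (Theorem 2). The communication bound needs three agents. The storage bound needs diameter three, and holds even with messages of unlimited size.

(3) Under these conditions, and up to an additive $O(n^2)$, ignorance of the objective costs a constant factor in communication. Among linearly convergent algorithms it costs a factor $O(\log(1/\varepsilon))$ in storage, and this order is attained (Corollary 1 and Proposition 1).

(4) The bounds are evaluated for polytopes, the $\ell_1$ ball and the nuclear-norm ball, without strict complementarity (Section 4).

Several tools are borrowed: entropy duality [16], the accelerated iteration of [18] with the gradient error measure of [17], aggregation on a spanning tree [19], differential quantization [6], and the cut-and-paste argument [20]. To our knowledge, the characterization by the near-optimal set and the way the algorithm adapts to that set are new.

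Section 2 collects the background. Section 3 gives the model, the algorithm, the theorems and their analysis. Section 4 works out examples, Section 5 concludes, and Appendix A proves the supporting results.

## 2 Preliminaries

### 2.1 Notations

The Euclidean norm and unit ball of $\mathbb R^n$ are $\|\cdot\|$ and $\mathbb B$. The projection onto a closed convex set $Q$ is $P_Q$. Logarithms have base 2 unless indicated. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. For a nonempty compact convex set $Q$, define the seminorm

$$\|b\|_Q=\max_{s,s'\in Q}b^{\mathrm T}(s-s').$$

### 2.2 Graph theory

The $M\ge2$ agents are the nodes of an undirected graph $\mathcal G$. If $\mathcal G$ is connected, fix a rooted breadth-first spanning tree. Its depth $D$ is at most the diameter of $\mathcal G$. Let $M_j$ be the size of the subtree of agent $j$, and let $h_j$ be the number of agents on a longest downward path from $j$. Thus $h_j\le h:=D+1$.

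### 2.3 Entropy theory

**Definition 1.** Let $Q$ be nonempty, compact and convex, and let $r>0$.

- $H(Q,r)$ is the logarithm of the least number of Euclidean balls of radius $r$ that cover $Q$.
- $H^*(Q,r)$ is the logarithm of the least number of $\|\cdot\|_Q$-balls of radius $r$ that cover $\mathbb B$.
- $d(Q,r)=\min_V\{\dim V+H(P_{V^\perp}Q,r)\}$, where $V$ ranges over linear subspaces.

The choices $V=\mathbb R^n$ and $V=\{0\}$ give $d(Q,r)\le\min\{n,H(Q,r)\}$.

**Lemma 1** ([16])**.** There is an absolute constant $c_0\ge1$ such that

$$H^*(Q,c_0r)\le c_0H(Q,r),\qquad H(Q,c_0r)\le c_0H^*(Q,r).$$

Indeed, [16, Theorem 1] gives absolute constants $\alpha,\beta$ such that

$$\mathcal N(\mathbb B,\alpha^{-1}Z^\circ)^{1/\beta}\le\mathcal N(Z,\mathbb B)\le\mathcal N(\mathbb B,\alpha Z^\circ)^\beta$$

for every symmetric convex body $Z$. Here $Z^\circ$ is the polar body and $\mathcal N$ is the covering number by translates. Apply this to multiples of $Q-Q$ in its span, and use $H(Q,r)\le H(Q-Q,r)$ and $H(Q-Q,2r)\le2H(Q,r)$.

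We also use the standard *volume bound*. In a $q$-dimensional seminormed space, a ball of radius $R$ contains at most $(1+2R/r)^q$ points with mutual distances greater than $r$. In particular, it contains an $r$-net of at most that size.

## 3 Main results

### 3.1 Problem formulation

Consider

$$\min_{s\in S_0}\ g(s)=\frac1M\sum_{j=1}^Mg_j(s),\tag{1}$$

where $S_0\subseteq\mathbb R^n$ is nonempty, closed and convex, and only agent $j$ has access to $g_j$.

**Assumption 1.** Each $g_j$ is $\mu$-strongly convex and $L$-smooth on $\mathbb R^n$, and $\|\nabla g_j\|\le G$ on $S_0$.

**Assumption 2.** The graph $\mathcal G$ is connected.

A tuple $(g_1,\dots,g_M)$ satisfying Assumption 1 is called a *$G$-splitting* of its average $g$. Assumption 1 implies $\operatorname{diam}S_0\le2G/\mu$. Let $\kappa=L/\mu$, let $s^*$ solve (1), and put

$$g^*=g(s^*),\qquad S(\varepsilon)=\{s\in S_0:g(s)\le g^*+\varepsilon\},\qquad E(\varepsilon)=H\big(S(\varepsilon),\varepsilon/G\big).$$

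Convexity of $g$ gives

$$S(\tau)\subseteq s^*+\frac{\tau}{\varepsilon}\big(S(\varepsilon)-s^*\big)\qquad(\tau\ge\varepsilon).\tag{2}$$

An *algorithm* is deterministic and runs in synchronous rounds. Its rules may depend on $S_0,\mu,L,G,\mathcal G$, the agent and the round number. The state of an agent is a bit string, initially empty.

In each round, agent $j$ computes its messages from its state and $g_j$. It then computes its new state from these and the received messages. Its estimate of $s^*$ is decoded from the state. As in [10], only information kept between rounds is charged, and computation within a round is free.

The *storage* of a run is the largest length of a state. The *traffic* is the total number of transmitted bits. When traffic is counted, each message must belong to a prefix-free set determined by the messages of earlier rounds, so that silence carries no free information.

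An algorithm is *$(\varepsilon,T,G)$-correct* if, on every input satisfying Assumption 1, all estimates lie in $S(\varepsilon)$ after $T$ rounds.

### 3.2 Distributed algorithm and main theorems

The algorithm maintains a common set $Q_k$ containing $s^*$. A gradient error matters only through its variation over $Q_k$, so gradients are encoded in the seminorm $\|\cdot\|_{Q_k}$. Define

$$r_k=2^{1-k}\frac G\mu,\qquad\tau_k=\mu r_k^2,\qquad\eta_k=\frac{\tau_k}{64h},\qquad N=\lceil8\sqrt\kappa\,\rceil.$$

Each agent has a tracking variable $v_j$. A *call* at a point $y\in Q_k$ proceeds from the leaves to the root. After its children have updated their variables, agent $j$ forms

$$a_j=\frac1{M_j}\Big(\nabla g_j(y)+\sum_{j'\text{ child of }j}M_{j'}v_{j'}\Big).$$

An encoder then selects a new $v_j$ with

$$\|a_j-v_j\|_{Q_k}\le\eta_k,\tag{3}$$

and an index identifying the update is sent to the parent. The index of the root is sent down the tree, and the root's new variable is denoted by $p(y)$. A call takes $2D$ rounds.

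---

**Algorithm 1** Localized gradient tracking with indirect projection.

I: **Input:** $S_0,\mu,L,G$, the spanning tree, and Encoder I or II.

II: **Initialize:** $Q_0=S_0$, a common $s_0\in S_0$, and $v_j=0$ for all $j$.

III: **Iterative rule:** In stage $k=0,1,\dots$, set $x_0=z_0=s_k$. For $t=0,\dots,N-1$, with $\theta_t=2/(t+2)$, compute

$$y_t=(1-\theta_t)x_t+\theta_tz_t,\quad z_{t+1}=P_{Q_k}\Big(z_t-\frac{t+1}{2L}p(y_t)\Big),\quad x_{t+1}=(1-\theta_t)x_t+\theta_tz_{t+1}.\tag{4a}$$

Then set

$$u_k=x_N-p(x_N)/L,\qquad s_{k+1}=P_{Q_k}(u_k),\tag{4b}$$

$$Q_{k+1}=\{s\in Q_k:\|s-u_k\|^2\le\|s_{k+1}-u_k\|^2+r_{k+1}^2\}.\tag{4c}$$

IV: **Output:** $s_k$, once $k$ stages are complete.

---

An agent stores only the indices produced by itself, its children and the root. All points and sets in (4) are recomputed from the root's indices. Every choice below is made by a fixed rule known to all agents.

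**Encoder I.** Let $\mathcal C_k$ be a maximal subset of $G\mathbb B$ with mutual $\|\cdot\|_{Q_k}$-distances greater than $\eta_k$. Choose $v_j\in\mathcal C_k$ satisfying (3). Send its position among the codewords within $\|\cdot\|_{Q_k}$-distance $9\kappa\tau_k$ of the previous $v_j$. The index has $\lceil\log J_k\rceil$ bits, where $J_k$ is the largest number of codewords in any ball of that radius.

**Encoder II.** Put

$$\Omega_k=\{b\in G\mathbb B:\|b\|_{Q_{k'}}\le\eta_{k'}\text{ for all }k'\le k\},\quad\sigma_k=\frac{\eta_k}{4r_k},\quad\gamma=4^{-n-1},\quad\gamma_i=\gamma\,\frac{i+1}{i+2}.$$

Stages are grouped into epochs, each with a reference body $\Omega$. Initially $\Omega=\Omega_0$. A new epoch begins at stage $k$ if $\operatorname{vol}\Omega_k<2^{-n}\operatorname{vol}\Omega$. The old reference body is then renamed $\Omega^-$, and $\Omega$ becomes $\Omega_k$.

Consider the $i$th call of an epoch, $i\ge1$, made in stage $k$. Let $R_j=4Lr_k+2h_j\sigma_k$, and let $\mathcal W$ be a smallest subset of $R_j\mathbb B$ such that

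$$R_j\mathbb B\subseteq\mathcal W+(\gamma_i-\gamma_{i-1})\Omega+\sigma_k\mathbb B.\tag{5}$$

At the first call of each epoch after the initial one, let $\mathcal W'$ be a smallest subset of $h_j\gamma\Omega^-$ such that

$$h_j\gamma\Omega^-\subseteq\mathcal W'+\gamma_0\Omega.\tag{6}$$

At all other calls, let $\mathcal W'=\{0\}$. Agent $j$ adds to $v_j$ one element of $\mathcal W$ and one of $\mathcal W'$ so that

$$a_j-v_j\in\gamma_i\Omega+\sigma_k\mathbb B.\tag{7}$$

The index has $\lceil\log(|\mathcal W||\mathcal W'|)\rceil$ bits.

**Theorem 1.** Let Assumptions 1 and 2 hold. With either encoder, Algorithm 1 is well defined. Each stage takes $2D(N+1)$ rounds and $N+1$ gradient evaluations per agent, and

$$\|s_k-s^*\|\le2^{-k}r_0,\qquad g(s_k)-g^*\le4^{-k}\tau_0.$$

For $0<\varepsilon<\tau_0$, put $K=\lceil\log_4(\tau_0/\varepsilon)\rceil$. Over the first $K$ stages, the traffic is at most $2(M-1)B$, and an agent with $q$ children stores at most $(q+2)B$ bits. Here, for Encoder I,

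$$B=C\sqrt\kappa\,\log(\kappa h)\,K\,d\big(S(\varepsilon),\rho\big),\qquad\rho=\frac{\varepsilon}{256c_0\kappa hG},\tag{8}$$

and for Encoder II,

$$B=C\sqrt\kappa\,\log(\kappa h)\,\big(E(\varepsilon)+n^2+n\log(\kappa h)\big).\tag{9}$$

**Theorem 2.** Let Assumption 2 hold. Fix a $\mu$-strongly convex and $L$-smooth $g$ with $\|\nabla g\|\le G/2$ on $S_0$. Consider any $(\varepsilon,T,G)$-correct algorithm, which may be designed with knowledge of $g$.

(i) If $M\ge3$, its traffic on some $G$-splitting of $g$ is at least

$$c_0^{-1}H\big(S(\varepsilon),32c_0\varepsilon/G\big).$$

(ii) Partition the agents into two parts, and let $\partial$ be the set of endpoints of the edges between them. Suppose each part has at least $\lambda M$ agents outside $\partial$, where $\lambda M$ is a positive integer. Even with unrestricted messages, the storage on some $G$-splitting of $g$ is at least

$$\frac{H\big(S(\varepsilon),8c_0\varepsilon/(\lambda G)\big)}{2c_0|\partial|T}.$$

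For an algorithm $\mathcal A$, let $\operatorname{tr}_G(\mathcal A,g)$ and $\operatorname{st}_G(\mathcal A,g)$ be the suprema of its traffic and storage over the $G$-splittings of $g$. Let $\mathcal A_{\rm I}$ and $\mathcal A_{\rm II}$ be the two versions of Algorithm 1, stopped after $K$ stages.

**Corollary 1.** Let $\mathcal G$ be connected with diameter at least three. There are constants $C_1$ and $\Lambda$, depending only on $\kappa$ and $\mathcal G$, for which the following hold for all $n$, all $S_0$, all $g$ having a $G$-splitting, and all $0<\varepsilon<\tau_0$.

(i) For every $(\varepsilon,T,\Lambda G)$-correct $\mathcal A$,

$$\operatorname{tr}_G(\mathcal A_{\rm I},g)\le C_1K\operatorname{tr}_{\Lambda G}(\mathcal A,g),\qquad\operatorname{st}_G(\mathcal A_{\rm I},g)\le C_1KT\operatorname{st}_{\Lambda G}(\mathcal A,g).$$

(ii) If $\|\nabla g\|\le G/2$ on $S_0$, then for every $(\varepsilon,T,G)$-correct $\mathcal A$,

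$$\operatorname{tr}_G(\mathcal A_{\rm II},g)\le C_1\big(\operatorname{tr}_G(\mathcal A,g)+n^2\big),\qquad\operatorname{st}_G(\mathcal A_{\rm II},g)\le C_1\big(T\operatorname{st}_G(\mathcal A,g)+n^2\big).$$

A linearly convergent competitor has $T=O(\log(1/\varepsilon))$. The resulting logarithmic storage factor in (ii) cannot be removed.

**Proposition 1.** Fix a connected graph, $S_0=[0,1]$, $L\ge\mu$ and $G\ge2\mu$, and let $\varepsilon\to0$. For $x\in[0,1]$, put $g^x(s)=\mu(s-x)^2/2$. Every $(\varepsilon,T,G)$-correct algorithm has storage $\Omega(\log(1/\varepsilon))$ on a splitting of some $g^x$. However, for each $x$, some correct algorithm with $T=O(\log(1/\varepsilon))$ has storage $O(1)$ on all $G$-splittings of $g^x$.

**Remark 1.** Let $u^*=s^*-\nabla g(s^*)/\mu$, which is the indirect projection variable of [1] with parameter $1/\mu$. Define

$$U(\varepsilon)=\{s\in S_0:\|s-u^*\|^2\le\|s^*-u^*\|^2+2\varepsilon/\mu\}.$$

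Strong convexity, smoothness and optimality of $s^*$ give $U(\varepsilon/\kappa)\subseteq S(\varepsilon)\subseteq U(\varepsilon)$. By (2), the entropy in the theorems therefore depends on $g$ only through $u^*$, up to a factor $\kappa$ in the radius.

### 3.3 Convergence analysis

The analysis rests on two lemmas, which are proved in Appendix A under Assumptions 1 and 2.

**Lemma 2.** Both encoders are well defined and satisfy (3). Every call in stage $k$ satisfies $\|p(y)-\nabla g(y)\|_{Q_k}\le\tau_k/64$.

**Lemma 3.** For every $k$, we have $s_k\in S(\tau_k)$ and

$$s^*\in Q_k\subseteq(s_k+r_k\mathbb B)\cap S(\kappa\tau_k).$$

**Proof of Theorem 1.** The convergence statements follow from Lemma 3. Each tree edge carries the indices of one child and those of the root. It therefore suffices to bound by $B$ the total length of the indices produced by one agent. We use $\lceil\log J\rceil\le2\log J$ for integers $J\ge1$.

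For $k<K$ we have $\tau_k>\varepsilon$. Lemma 3 and (2) then give

$$Q_k\subseteq s^*+\frac{\kappa\tau_k}{\varepsilon}\big(S(\varepsilon)-s^*\big).\tag{10}$$

The dilation factor and the tolerance $\eta_k$ are both proportional to $\tau_k$. This is why the single set $S(\varepsilon)$ controls every stage.

*Encoder I.* Fix a subspace $V$, and write $\Pi=P_{V^\perp}$, $Q=Q_k$ and $\eta=\eta_k$. Put $\Gamma=576\kappa h$, so that $9\kappa\tau_k=\Gamma\eta$. Note that $\|\Pi b\|_Q=\|b\|_{\Pi Q}$.

Cover $G\mathbb B$ by $\|\cdot\|_{\Pi Q}$-balls of radius $\eta/4$, called cells. By Lemma 1 and (10), the logarithm of their number can be taken to be

$$H^*\Big(\Pi Q,\frac\eta{4G}\Big)\le c_0H\Big(\Pi Q,\frac{\eta}{4c_0G}\Big)\le c_0H\big(\Pi S(\varepsilon),\rho\big).$$

Consider the codewords in one $\|\cdot\|_Q$-ball of radius $\Gamma\eta$. If two of them, $b\ne b'$, share a cell, then $\|\Pi(b-b')\|_Q\le\eta/2$. Hence

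$$\eta/2<\|P_V(b-b')\|_Q\le(2\Gamma+1/2)\eta.$$

By the volume bound in $V$, a cell contains at most $(8\Gamma+3)^{\dim V}$ of these codewords. Thus

$$\log J_k\le\dim V\,\log(8\Gamma+3)+c_0H\big(\Pi S(\varepsilon),\rho\big).$$

Minimizing over $V$ and summing over the $(N+1)K$ calls proves (8).

*Encoder II.* Define

$$\Omega_*=\Big\{b\in G\mathbb B:\|b\|_{S(\varepsilon)}\le\frac{\varepsilon}{64\kappa h}\Big\},\qquad\Psi=\log\frac{\operatorname{vol}(G\mathbb B)}{\operatorname{vol}\Omega_*}.$$

By (10), $\Omega_*\subseteq\Omega_k$ for $k<K$. By Lemma 1, $(G/2)\mathbb B$ is a union of at most $2^{c_0E(\varepsilon)}$ subsets of $\|\cdot\|_{S(\varepsilon)}$-diameter at most $c_0\varepsilon$. Each lies in a translate of $64c_0\kappa h\,\Omega_*$. Comparing volumes gives

$$\Psi\le c_0E(\varepsilon)+n\log(128c_0\kappa h).\tag{11}$$

We first bound $\mathcal W'$. A maximal subset of $h_j\gamma\Omega^-$ whose pairwise differences lie outside $\gamma_0\Omega$ satisfies (6). The translates of $(\gamma/4)\Omega$ centered at its points are disjoint and lie in $(h+1/4)\gamma\Omega^-$. Therefore

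$$\log|\mathcal W'|\le n\log(4h+1)+\log\frac{\operatorname{vol}\Omega^-}{\operatorname{vol}\Omega}\le\big(1+\log(4h+1)\big)\log\frac{\operatorname{vol}\Omega^-}{\operatorname{vol}\Omega},$$

because the volume ratio exceeds $2^n$. Over all epochs, these terms telescope to at most $(1+\log(4h+1))\Psi$.

We next bound $\mathcal W$. By John's theorem [21], there is a centered ellipsoid $\mathcal E$ with $\mathcal E\subseteq\Omega_*\subseteq\sqrt n\,\mathcal E$. Its semi-axes $\alpha_1,\dots,\alpha_n$ are at most $G$ and satisfy

$$\sum_{e=1}^n\log(G/\alpha_e)\le\Psi+\frac n2\log n.\tag{12}$$

At a given call, say that axis $e$ is *short* if $(\gamma_i-\gamma_{i-1})\alpha_e<5Lr_k$. Let $q$ be the number of short axes.

Since $R_j\le5Lr_k$, the component of any point of $R_j\mathbb B$ orthogonal to the short axes lies in $(\gamma_i-\gamma_{i-1})\mathcal E\subseteq(\gamma_i-\gamma_{i-1})\Omega$. Hence a $\sigma_k$-net of the ball of radius $R_j$ in the span of the short axes satisfies (5). As $\sigma_k=\mu r_k/(256h)$, the volume bound gives

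$$\log|\mathcal W|\le q\log(1+2560\kappa h).$$

In stage $k$ we have $i\le(N+1)(k+1)$, and so

$$(i+1)(i+2)\le6i^2\le42(N+1)^22^{k/2}.$$

Moreover, $\gamma_i-\gamma_{i-1}=\gamma/((i+1)(i+2))$ and $5Lr_k=10\kappa G2^{-k}$. Thus axis $e$ can be short in stage $k$ only if

$$2^{k/2}<\frac{420\kappa(N+1)^2G}{\gamma\alpha_e}.$$

This allows at most $2\log(G/\alpha_e)+C(n+\log\kappa)$ stages. By (12), the sum of $q$ over all calls in the first $K$ stages is at most $C(N+1)(\Psi+n^2+n\log\kappa)$. Adding the cost of $\mathcal W'$ and using (11) proves (9). ∎

### 3.4 Optimality analysis

Fix $g$ and an algorithm as in Theorem 2. Partition the agents into $\mathcal M_1$ and $\mathcal M_2$, and choose $I_1\subseteq\mathcal M_1$ and $I_2\subseteq\mathcal M_2$ of equal size $\lambda M\ge1$.

For $b,b'\in(G/2)\mathbb B$, let $F(b,b')$ be the input

$$g_j(s)=\begin{cases}g(s)+b^{\mathrm T}s,&j\in I_1,\\ g(s)-b'^{\mathrm T}s,&j\in I_2,\\ g(s),&\text{otherwise.}\end{cases}$$

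It satisfies Assumption 1, and its average is $g(s)+\lambda(b-b')^{\mathrm T}s$. In particular, $F(b,b)$ is a $G$-splitting of $g$.

**Lemma 4.** Attach a record to each run on $F(b,b)$. Suppose the record determines all messages between $\mathcal M_1$ and $\mathcal M_2$, and also the final estimate of one fixed agent. If it takes $R$ values as $b$ varies, then

$$\log R\ge c_0^{-1}H\big(S(\varepsilon),8c_0\varepsilon/(\lambda G)\big).$$

**Proof.** Let $b$ and $b'$ give the same record, with final estimate $x$. By induction on the rounds, on input $F(b,b')$ the agents of $\mathcal M_1$ have the same states as on $F(b,b)$, and those of $\mathcal M_2$ have the same states as on $F(b',b')$. So the fixed agent returns $x$ on $F(b,b')$, and likewise on $F(b',b)$.

Put $w=\lambda(b-b')$. For $s,s'\in S(\varepsilon)$, correctness on these two inputs gives

$$g(x)+w^{\mathrm T}x\le g(s)+w^{\mathrm T}s+\varepsilon,\qquad g(x)-w^{\mathrm T}x\le g(s')-w^{\mathrm T}s'+\varepsilon.$$

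Adding them and using $g(x)\ge g^*$ yields $w^{\mathrm T}(s'-s)\le4\varepsilon$. Hence $\|b-b'\|_{S(\varepsilon)}\le4\varepsilon/\lambda$.

It follows that $\log R\ge H^*(S(\varepsilon),8\varepsilon/(\lambda G))$, and Lemma 1 finishes the proof. ∎

**Proof of Theorem 2.** For (i), take $|I_1|=|I_2|=\lfloor(M-1)/2\rfloor$, so that $\lambda\ge1/4$. Let the record be the list of all messages. Some agent lies outside $I_1\cup I_2$. Its objective does not depend on $b$, so the record determines its estimate. If the traffic is always at most $B$, the prefix-free property gives $R\le2^B$. Apply Lemma 4.

For (ii), choose $I_1$ and $I_2$ outside $\partial$. Let the record consist of the states of the agents in $\partial$ after rounds $1,\dots,T$. These agents all hold $g$, so the record determines their messages and estimates. There are at most $4^B$ strings of length at most $B$. Storage at most $B$ therefore gives $R\le4^{B|\partial|T}$. Apply Lemma 4. ∎

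**Proof of Corollary 1.** Take two agents at distance at least three, and let $\mathcal M_1$ consist of one of them and its neighbors. Neither of the two lies in $\partial$, so Theorem 2(ii) applies with $\lambda=1/M$.

For (i), take $\Lambda=2^{13}c_0^2\kappa hM$ and apply Theorem 2 with $\Lambda G$ in place of $G$. Its gradient condition holds, and both of its radii are at most $\rho$. Compare with (8), using $d\le H$.

For (ii), the volume bound gives $E(\varepsilon)\le H(S(\varepsilon),\xi\varepsilon/G)+n\log(1+2\xi)$ for $\xi\ge1$. Use this with $\xi=32c_0$ and $\xi=8c_0M$, and compare Theorem 2 with (9). ∎

## 4 Examples

This section evaluates the bounds for three common constraints. Assumptions 1 and 2 are in force, and $w=\nabla g(s^*)$. Every $s\in S(\varepsilon)$ satisfies

$$0\le w^{\mathrm T}(s-s^*)\le\varepsilon,\qquad\|s-s^*\|\le\sqrt{2\varepsilon/\mu}.\tag{13}$$

**Proposition 2.** Let $S_0$ be a polytope, and let $q$ be the dimension of the face $F$ on which $w^{\mathrm T}s$ is minimal. For this fixed problem, $E(\varepsilon)=\frac q2\log(1/\varepsilon)+O(1)$ as $\varepsilon\to0$.

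**Proof.** By smoothness, $S(\varepsilon)$ contains $s^*+t(F-s^*)$ for some $t$ of order $\sqrt\varepsilon$. This gives the lower estimate.

For the upper estimate, write $s\in S(\varepsilon)$ as a convex combination of vertices. By (13), the vertices outside $F$ have total weight $O(\varepsilon)$. So $s$ lies within $O(\varepsilon)$ of a $q$-dimensional ball of radius $O(\sqrt\varepsilon)$ around $s^*$. This neighborhood is covered by $O(\varepsilon^{-q/2})$ balls of radius $\varepsilon/G$. ∎

Under the conditions of Corollary 1(ii), the optimal traffic thus grows like $q\log(1/\varepsilon)$, with factors independent of $n$. If $q=0$, Encoder II sends only finitely many bits during its entire infinite run.

Now let $S_0$ be one of the following sets.

| $S_0$ | $\omega$ | $\nu$ |
|---|---|---|
| Unit $\ell_1$ ball of $\mathbb R^n$ | $\log(2n)$ | Largest absolute entry of $w$ |
| Unit nuclear-norm ball of $\mathbb R^{m\times m}$, with $n=m^2$ | $m$ | Largest singular value of $w$ |

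Here $\nu$ is the Lagrange multiplier of the norm constraint, and $\|\cdot\|$ is the Frobenius norm for matrices. The entropy estimates of [22, 23] imply

$$H(S_0,r)\le C\omega r^{-2}\quad(r>0),\qquad H(S_0,r)\ge c\,\omega r^{-2}\quad(n^{-1/4}\le r\le c).\tag{14}$$

**Proposition 3.** For either set, the following hold.

(i) If $\nu>0$, then $d(S(\varepsilon),\rho)\le C(\kappa h)^2\omega G^2/\nu^2$ for every $\varepsilon>0$.

(ii) Put $\bar\nu=\nu+\sqrt{L\varepsilon}$. Suppose $M\ge3$, $\|\nabla g\|\le G/2$ on $S_0$, $\varepsilon\le L$ and $n^{-1/4}\le\bar\nu/G\le c$. Then every $(\varepsilon,T,G)$-correct algorithm has traffic at least $c\,\omega G^2/\bar\nu^2$ on some $G$-splitting of $g$.

**Proof.** Optimality gives $w^{\mathrm T}s^*=-\nu$. Let $|\cdot|$ denote the $\ell_1$ or nuclear norm.

(i) At most $4G^2/\nu^2$ absolute entries, or singular values, of $w$ exceed $\nu/2$. For vectors, let $s^{(1)}$ and $s^{(2)}$ be the restrictions of $s$ to those coordinates and to the others. For matrices, let them be the two corresponding diagonal blocks of $s$ in the singular bases of $w$.

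In both cases $|s^{(1)}|+|s^{(2)}|\le|s|\le1$. For $s\in S(\varepsilon)$, (13) then gives

$$\varepsilon\ge w^{\mathrm T}s+\nu\ge\nu\big(1-|s^{(1)}|\big)-\frac\nu2|s^{(2)}|\ge\frac\nu2|s^{(2)}|.$$

The subspace $V=\{s:s^{(2)}=0\}$ has dimension at most $8\omega G^2/\nu^2$, and $P_{V^\perp}S(\varepsilon)\subseteq(2\varepsilon/\nu)S_0$. Now apply (14).

(ii) Let $t=\varepsilon/(4\bar\nu)\le1$. For $z\in S_0$, smoothness gives

$$g\big(s^*+t(z-s^*)\big)-g^*\le2\nu t+2Lt^2\le\varepsilon.$$

Hence $H(S(\varepsilon),32c_0\varepsilon/G)\ge H(S_0,128c_0\bar\nu/G)$. Apply (14) and Theorem 2(i). ∎

For fixed $\kappa$ and $\mathcal G$, Algorithm 1 therefore converges linearly with $O(\omega(G/\nu)^2K)$ stored and transmitted bits. For a fixed ratio $G/\nu$, the dimension $n$ in the usual bound is replaced by $\log n$ for vectors, and $m^2$ is replaced by $m$ for matrices. Under the conditions of (ii), the traffic is optimal within a factor $O(K)$ once $\varepsilon\le\nu^2/L$.

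**Remark 2.** A sparse or low-rank solution alone does not give these savings. For $g(s)=\mu\|s\|^2/2$ the solution is zero, but $\nu=0$. In its stated range, part (ii) then requires traffic at least $c\,\omega G^2/(L\varepsilon)$.

## 5 Conclusion

For deterministic algorithms and smooth, strongly convex objectives with bounded gradients, the information cost of an individual constrained problem is governed by the entropy of its near-optimal set. A linearly convergent algorithm adapts to this entropy without knowing it. Under the conditions of Corollary 1(ii), and up to an additive $O(n^2)$, it is optimal in traffic within a constant factor and attains the best possible order of adaptation cost in storage.

The results are information-theoretic. The codebooks may be exponentially large, workspace within a round is not charged, and a spanning tree is used. Randomized algorithms are not covered. It also remains open whether the factor $K$ in the dimension-free traffic comparison can be removed.

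## Appendix A

We begin with facts that hold whatever vectors the calls return. For $s\in Q_k$, the projection inequality gives

$$\|s-u_k\|^2\ge\|s-s_{k+1}\|^2+\|s_{k+1}-u_k\|^2.$$

Hence the sets $Q_k$ are nested, compact and convex, and

$$s_k\in Q_k\subseteq s_k+r_k\mathbb B,\qquad\|b\|_{Q_k}\le2r_k\|b\|.\tag{A1}$$

All query points of stage $k$ lie in $Q_k$. A query point of stage $k$ is thus within $4r_k$ of the preceding one, and each local gradient changes by at most $4Lr_k$. This bound also holds at the very first call if the preceding gradients and $a_j$ are taken to be zero, since $G\le4Lr_0$.

**Proof of Lemma 2.** Let $\bar g_j$ be the average of the objectives in the subtree of $j$. If (3) holds throughout that subtree, induction from the leaves gives

$$\|v_j-\nabla\bar g_j(y)\|_{Q_k}\le h_j\eta_k\le\tau_k/64.\tag{A2}$$

At the root, this is the stated accuracy. We verify the encoders by induction over the calls and, within a call, from the leaves upward.

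*Encoder I.* The vector $a_j$ is a convex combination of points of $G\mathbb B$. Maximality of $\mathcal C_k$ therefore provides a codeword satisfying (3). Let $v_j^-$ be the previous value. Apply (A2) at both calls, together with nestedness and (A1), to obtain

$$\|v_j-v_j^-\|_{Q_k}\le\frac{\tau_k}{64}+\frac{4\tau_k}{64}+2r_k\cdot4Lr_k\le9\kappa\tau_k.$$

So the new codeword is among those that can be indexed.

*Encoder II.* We first show that

$$\Omega\subseteq2\cdot4^n\,\Omega_k.\tag{A3}$$

By construction, $\Omega_k\subseteq\Omega$ and $\operatorname{vol}\Omega_k\ge2^{-n}\operatorname{vol}\Omega$. If some $b\in\Omega$ violated (A3), the sets $\Omega_k+t4^{-n}b$, for $t=0,\dots,4^n$, would be disjoint subsets of $2\Omega$. This would give $(4^n+1)2^{-n}\le2^n$, which is false.

Thus $\gamma\Omega\subseteq\Omega_k/2$. Together with (A1) and $2r_k\sigma_k=\eta_k/2$, this shows that (7) implies (3).

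It remains to show that (7) can be achieved. The change in $a_j$ since the preceding call is a convex combination of the change in the local gradient and the updates of the children. Each child $j'$ has $h_{j'}\le h_j-1$.

If the call does not follow a change of epoch, this change has norm at most $4Lr_k+2(h_j-1)\sigma_k$. The preceding error lies in $\gamma_{i-1}\Omega+2\sigma_k\mathbb B$. Therefore

$$a_j-v_j^-\in\gamma_{i-1}\Omega+R_j\mathbb B,$$

and (5) provides an update satisfying (7).

If the call follows a change of epoch, the change in $a_j$ has an additional component in $(h_j-1)\gamma\Omega^-$. The preceding error lies in $\gamma\Omega^-+2\sigma_k\mathbb B$. Therefore

$$a_j-v_j^-\in h_j\gamma\Omega^-+R_j\mathbb B,$$

and (5) and (6) provide an update satisfying (7) with $i=1$. ∎

**Proof of Lemma 3.** The ball inclusion is (A1). The other claims hold for $k=0$, because $g-g^*\le2G^2/\mu\le\tau_0$ on $S_0$. Assume them for $k$, and write $Q=Q_k$, $r=r_k$ and $\delta=\tau_k/64$.

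Let $A_t=t(t+1)/2$, $p_t=p(y_t)$ and $\ell_t(s)=g(y_t)+\nabla g(y_t)^{\mathrm T}(s-y_t)$. Then

$$A_{t+1}\theta_t=t+1,\qquad A_{t+1}(1-\theta_t)=A_t,\qquad A_{t+1}\theta_t^2\le2.$$

Since $x_{t+1}-y_t=\theta_t(z_{t+1}-z_t)$, smoothness and convexity give

$$A_{t+1}g(x_{t+1})\le A_tg(x_t)+(t+1)\ell_t(z_{t+1})+L\|z_{t+1}-z_t\|^2.$$

Both $z_{t+1}$ and $s^*$ lie in $Q$, so Lemma 2 gives

$$\ell_t(z_{t+1})\le g^*+p_t^{\mathrm T}(z_{t+1}-s^*)+\delta.$$

The point $z_{t+1}$ minimizes $(t+1)p_t^{\mathrm T}z+L\|z-z_t\|^2$ over $Q$. Hence

$$(t+1)p_t^{\mathrm T}(z_{t+1}-s^*)+L\|z_{t+1}-z_t\|^2\le L\|z_t-s^*\|^2-L\|z_{t+1}-s^*\|^2.$$

Combining these three inequalities and summing over $t$ yields $A_N(g(x_N)-g^*)\le Lr^2+A_N\delta$. As $N^2\ge64\kappa$, this and strong convexity give

$$g(x_N)-g^*\le\tau_k/16,\qquad\|x_N-s^*\|^2\le r^2/8.\tag{A4}$$

Now define

$$\varphi(s)=g(x_N)+p(x_N)^{\mathrm T}(s-x_N)+\frac L2\|s-x_N\|^2.$$

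This function differs from $\frac L2\|s-u_k\|^2$ by a constant. So $s_{k+1}$ minimizes it over $Q$, and

$$Q_{k+1}=\{s\in Q:\varphi(s)\le\varphi(s_{k+1})+Lr^2/8\}.$$

For $s\in Q$, smoothness, convexity and Lemma 2 give

$$g(s)-\delta\le\varphi(s)\le g(s)+\delta+\frac L2\|s-x_N\|^2.$$

Using (A4) and $\delta\le Lr^2/64$, we obtain

$$\varphi(s^*)-\varphi(s_{k+1})\le2\delta+Lr^2/16<Lr^2/8.$$

Hence $s^*\in Q_{k+1}$. Every $s\in Q_{k+1}$ satisfies

$$g(s)\le\varphi(s^*)+Lr^2/8+\delta\le g^*+7Lr^2/32\le g^*+\kappa\tau_{k+1}.$$

Finally, $g(s_{k+1})\le\varphi(x_N)+\delta=g(x_N)+\delta\le g^*+\tau_{k+1}$. ∎

**Proof of Proposition 1.** Give every agent the objective $g^x$. As $x$ varies, the final estimates of one fixed agent form a $\sqrt{2\varepsilon/\mu}$-net of $[0,1]$. That agent has $\Omega(\varepsilon^{-1/2})$ distinct final states, which proves the first claim.

For the second claim, fix $x$ and let $b_j=\lfloor2g_j'(x)/\varepsilon\rfloor$. The agents test whether

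$$-M<\sum_{j=1}^Mb_j\le0.$$

Every splitting of $g^x$ passes this test. On any input that passes it, $|g'(x)|\le\varepsilon/2$, so $x$ is $\varepsilon$-optimal by convexity.

To perform the test, add $\lceil2G/\varepsilon\rceil$ to each $b_j$ to make it nonnegative. Forward the binary digits to the root, one position every $D$ rounds, starting with the least significant. Each agent recomputes $b_j$ whenever it needs a digit. The root keeps a carry and one comparison flag for each of the $M$ acceptable totals. This takes $O(M)$ bits of storage and $O(D\log(1/\varepsilon))$ rounds.

The root then announces the result. The agents return $x$ if the test is passed, and run Algorithm 1 otherwise. This algorithm is correct on every input and has the claimed storage on all splittings of $g^x$. ∎
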